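# A Short Proof that Diffusion Samples Hypersurfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Narayanan and Niyogi showed that one can sample the boundary of a convex body almost uniformly by taking a Gaussian step from a random interior point and recording where the step exits. We give a short proof of their theorem. Its core is a dimension-free inequality: if $m$ is the first order approximation to the probability of exiting, then the exit point is within $\pi m/2$ of uniform in total variation. This follows in a few lines from the Brunn–Minkowski and Cauchy–Schwarz inequalities. The proof needs no smoothness, and it also gives a variant that uses $O(\epsilon^{-1}\log(2R/r))$ interior samples in place of $O^*(d/\epsilon)$. We also shorten the proof of their second theorem, on non-convex hypersurfaces with bounded condition number.

## 1 Introduction

Random points on hypersurfaces are needed in statistical testing, in numerical integration and in learning from geometric data. Markov chains on the boundary of a convex body are known to mix rapidly under curvature assumptions [4, 11]. For polytopes, the recent chain of [6] is proved to converge, but without a rate. Narayanan and Niyogi [13] avoid curvature assumptions by reducing the problem to sampling the interior. Their algorithm, Csample, reaches variation distance $O(\epsilon)$ with $O^*(d^4/\epsilon)$ membership queries.

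Their analysis, the only one we know of, compares a local upper bound on the density of the exit point with a global lower bound on the probability of exiting. We keep this plan. The lower bound is the difficult half. For it and for the running time, [13] imports Proposition 4.1 and Lemmas 5.4 and 5.5 of the heat flow paper of Belkin, Narayanan and Niyogi [3], together with a theorem on inscribed balls.

Our observation is that the lower bound becomes easy if one fixes the *step* and averages over the starting point first. The probability of staying inside is a log-concave function of the step length, so one tangent line bounds it. Averaging over the step then requires only two moments of a one-dimensional Gaussian.

The tangent line bound is known in convex geometry. It appears in Schmuckenschläger's work on convolution bodies [14], and the slope was computed by Matheron [12]. We include its short proof. Our contribution is its use here, which makes the argument self-contained and gives a stronger estimate.

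### 1.1 Summary of Main Results

(i) We prove the main theorem of [13], for the same algorithm and the same time constant, for every convex body (Theorem 1). The geometric work is contained in Lemmas 1–3. No result of [13] or [3] is used. As in [13], we quote known results for two subroutines: estimating a covariance matrix and sampling the interior. Section 2.4 shows that a factor of $d$ can be saved.

(ii) We prove the companion theorem for non-convex hypersurfaces (Theorem 2). Here we follow the geometry of [13]. One change of variables replaces the limit over shrinking patches and the passage to a large torus, and a second moment replaces Borell's theorem.

### 1.2 Notation

Throughout, $d\ge2$ and $0<\epsilon\le 1/2$. The ball of radius $R$ about the origin is $B_R$. The notation $O^*$ hides powers of $\log(d/\epsilon)$ and, in the cost of interior sampling, of $\log(R/r)$.

Let $A\subset\mathbb R^d$ be a convex body, or a compact set that is the closure of its interior and has smooth boundary. Write $V$ for its volume, $S$ for its surface area, and $\sigma$ for the uniform probability measure on $\partial A$. The outer unit normal $n=n(z)$ exists almost everywhere. Integrals over subsets of $\partial A$ are with respect to surface measure.

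Let $X$ be uniform in $A$, and let $Z$ be an independent centred Gaussian vector with covariance $2tI$. For every unit vector $\theta$,

$$\mathbb E\langle\theta,Z\rangle_+=\sqrt{t/\pi},\qquad \mathbb E\langle\theta,Z\rangle_+^2=t. \tag{1}$$

**Definition 1.** A *trial* with time $t$ draws $X$ and $Z$. It fails if $X+Z\in A$. Otherwise it outputs a point of $[X,X+Z]\cap\partial A$, chosen by any measurable rule. For Borel sets $\Delta\subseteq\partial A$, put

$$\mu(\Delta)=\mathbb P[\text{the trial outputs a point of }\Delta],\qquad p=\mu(\partial A),\qquad m=\sqrt{\frac t\pi}\,\frac SV .$$

Repeating trials until one succeeds takes $1/p$ trials on average and gives a point with law $\mu/p$. Each trial uses one interior sample and one membership query. As in [13], the theorems concern the exact intersection point. Locating it to precision $\eta$ by bisection takes $O(\log(R/\eta))$ further queries when $A\subseteq B_R$, once per output.

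We use three textbook facts.

**(F1) Change of variables** [5]. The map $(z,s)\mapsto z-sv$ on $\partial A\times[0,1]$ has Jacobian $|\langle n(z),v\rangle|$. Hence

$$\operatorname{vol}\{z-sv: z\in\Delta,\ 0\le s\le 1\}\le\int_\Delta|\langle n,v\rangle|,$$

with equality if the map is injective on $\Delta\times(0,1)$.

**(F2) The divergence theorem and Cauchy's formula** [5, 15]. We have $\int_{\partial A}\langle z,n\rangle=d\cdot V$. If $A$ is convex and $P_v$ is its orthogonal projection onto $v^\perp$, then

$$\|v\|\operatorname{vol}_{d-1}(P_v)=\int_{\partial A}\langle n,v\rangle_+=\frac12\int_{\partial A}|\langle n,v\rangle| .$$

**(F3) Brunn–Minkowski** [15]. If $C\subset\mathbb R^d\times\mathbb R$ is compact and convex, then $u\mapsto\operatorname{vol}\{x:(x,u)\in C\}$ is log-concave.

## 2 Sampling the Boundary of a Convex Body

Let $A=K$ be a convex body with $B_r\subseteq K\subseteq B_R$. We have a membership oracle for $K$ and a source $\mathcal B$ of independent uniform points of $K$. Let

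$$\kappa=\min_{\|\theta\|=1}\operatorname{Var}\langle X,\theta\rangle$$

be the least eigenvalue of the inertia matrix of $K$.

**Theorem 1.** *For every such $K$:*

1. *The law of the output of* Csample *is within $2\epsilon$ of $\sigma$ in total variation.*
2. Csample *makes $O^*(d/\epsilon)$ calls to $\mathcal B$ and the membership oracle in expectation. With the membership oracle alone, $O^*(d^4/\epsilon)$ queries give a point whose law is within $O(\epsilon)$ of $\sigma$.*

### 2.1 Algorithm Csample

**Algorithm 1** (Csample [13]).

1. Using $O^*(d)$ samples, compute an estimate $\hat\kappa$ that lies in $[\kappa/2,3\kappa/2]$ with probability at least $1-\epsilon$.
2. Let $\sqrt t=\epsilon\sqrt{\hat\kappa}/(32d)$.
3. Run independent trials with time $t$, and return the first output.

A standard implementation of Step 1 is recalled at the end of Section 2.3.

### 2.2 Correctness

The first lemma does not use convexity. It is an integrated form of Lemma 3 of [13], and uses the same symmetry. The special case $p\le m$ is an inequality of Ledoux [8].

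**Lemma 1.** *For every $A$ as in Section 1.2 and every $t>0$, we have $\mu\le m\sigma$.*

**Proof:** Fix $\Delta$. Among the points $x$ for which $[x,x+v]$ meets $\Delta$, let $a(v)$ be the volume of those with $x\in A$ and $x+v\notin A$. Reversing the segment shows that those with $x\notin A$ and $x+v\in A$ have volume $a(-v)$. So $a(v)+a(-v)\le\int_\Delta|\langle n,v\rangle|$ by (F1). Since $Z$ is symmetric, (1) gives

$$\mu(\Delta)\le\frac{\mathbb E\,a(Z)}V\le\frac1{2V}\int_\Delta\mathbb E|\langle n,Z\rangle|=m\sigma(\Delta).\qquad\square$$

The next lemma is the main step.

**Lemma 2.** *For a convex body and every $t>0$, we have $p\ge m-\frac\pi2m^2$.*

**Proof:** Fix $v\neq0$, and let $G(u)=\mathbb P[X+uv\in K]$ for $u\ge0$. The conditions $x\in K$ and $x+uv\in K$ are convex in $(x,u)$, so $G$ is log-concave by (F3). Let $\ell(y)$ be the length of the chord of $K$ parallel to $v$ above $y\in P_v$. By Fubini's theorem, monotone convergence and (F2), as $u\downarrow0$,

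$$\frac{1-G(u)}u=\frac1V\int_{P_v}\min\Big(\|v\|,\frac{\ell(y)}u\Big)\,dy\ \longrightarrow\ h(v):=\frac1V\int_{\partial K}\langle n,v\rangle_+ .$$

Thus the concave function $\log G$ has value $0$ and slope $-h(v)$ at $0$. It follows that $G(1)\le e^{-h(v)}$. Averaging over $v=Z$,

$$p\ \ge\ \mathbb E\big[1-e^{-h(Z)}\big]\ \ge\ \mathbb E\,h(Z)-\tfrac12\,\mathbb E\,h(Z)^2 .$$

By (1), $\mathbb E\,h(Z)=m$. By Cauchy–Schwarz and (1),

$$\mathbb E\,h(Z)^2\le\frac S{V^2}\int_{\partial K}\mathbb E\langle n,Z\rangle_+^2=\frac{tS^2}{V^2}=\pi m^2.\qquad\square$$

By Lemma 1, $p\le m$ and $\sigma-\mu/m$ is a nonnegative measure of mass $1-p/m$. So for every $\Delta$,

$$\sigma(\Delta)-\mu(\Delta)/p\ \le\ \sigma(\Delta)-\mu(\Delta)/m\ \le\ 1-p/m.$$

With Lemma 2, this gives

$$\boxed{\ \|\mu/p-\sigma\|_{TV}\le\frac\pi2\,m\ } \tag{2}$$

It remains to see how large $m$ is for the time chosen by Csample. The next lemma is standard. Its upper bound rests on a weak form of the inradius bound of [7], which we prove by the "new better than used" argument of reliability theory [2].

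**Lemma 3.** *For every unit vector $\theta$, the density of $\langle X,\theta\rangle$ is at most $S/(2V)$. Moreover,*

$$\frac3{8\sqrt\kappa}\le\frac SV\le\frac d{\sqrt\kappa}.$$

**Proof:** A section of $K$ orthogonal to $\theta$ has area at most $\operatorname{vol}_{d-1}(P_\theta)$, which is at most $S/2$ by (F2). This bounds the density. In the direction of variance $\kappa$, Chebyshev's inequality puts mass at least $3/4$ on an interval of length $4\sqrt\kappa$. Hence $3/4\le4\sqrt\kappa\cdot S/(2V)$, which is the lower bound.

For the upper bound, translate $K$ so that $\mathbb EX=0$. Fix $z\in\partial K$ with normal $n$, and let $Y=\langle z-X,n\rangle\ge0$. By (F3), $H(u)=\mathbb P[Y\ge u]$ is log-concave on $[0,\infty)$. Since $H(0)=1$, this implies $H(a+b)\le H(a)H(b)$. Integrating over $a,b\ge0$ gives $\frac12\mathbb EY^2\le(\mathbb EY)^2$. Therefore

$$\langle z,n\rangle=\mathbb EY\ge\sqrt{\operatorname{Var}Y}\ge\sqrt\kappa .$$

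By (F2), $d\cdot V\ge S\sqrt\kappa$. $\square$

**Proof of part (1) of Theorem 1:** Condition on $\hat\kappa$. If $\hat\kappa\le3\kappa/2$, then Lemma 3 gives

$$\frac\pi2\,m\le\frac{\sqrt\pi}{2}\cdot\frac{\epsilon\sqrt{3/2}}{32}<\frac\epsilon{29}. \tag{3}$$

The opposite event has probability at most $\epsilon$. By (2), the total error is at most $\epsilon+\epsilon/29$. $\square$

### 2.3 Complexity

**Proof of part (2) of Theorem 1:** If $\hat\kappa\le\kappa$, then Lemma 2, (3) and Lemma 3 give

$$p\ge\frac{28}{29}\,m\ge\frac{28}{29}\cdot\frac{\epsilon\sqrt{\hat\kappa}}{32\sqrt\pi\,d}\cdot\frac3{8\sqrt\kappa}\ge\frac{\epsilon}{160\,d}\sqrt{\frac{\hat\kappa}\kappa}.$$

A ray that has left $K$ never returns, so $p$ is nondecreasing in $t$. Hence, for every value of $\hat\kappa$, the expected number of trials is

$$\frac1p\le\frac{160\,d}\epsilon\,\max\Big(1,\sqrt{\kappa/\hat\kappa}\Big). \tag{4}$$

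When Step 1 succeeds, which is the case analysed in [13], this is at most $230\,d/\epsilon$. By Lemma 4 below, its unconditional mean is also $O(d/\epsilon)$. Step 1 adds $O^*(d)$ calls.

To dispense with $\mathcal B$, we use the rounding and sampling algorithms of Lovász and Vempala [9, 10]. With $O^*(d^4+Md^3)$ membership queries, they produce $M$ points whose joint law is within $\epsilon$ of that of $M$ independent uniform points of $K$.

Stop Csample after $\lceil230(d/\epsilon)\ln(1/\epsilon)\rceil$ trials, returning an arbitrary boundary point if all of them fail. By (4), this changes the output with probability at most $2\epsilon$. The stopped algorithm needs only $M=O^*(d/\epsilon)$ points. It therefore makes $O^*(d^4/\epsilon)$ queries and has error at most $5\epsilon$. $\square$

**The estimate in Step 1.** We recall how $\hat\kappa$ is computed, and check that rare underestimates do not spoil the expected running time. The second point is not addressed in [13], and is needed only for the unconditional expectation.

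We quote the following from [1]. There is an absolute integer constant $C\geq 1$ with this property: if $W_1,\dots,W_N$, $N=Cd$, are i.i.d. centred log-concave vectors in $\mathbb R^d$ with covariance $\Sigma$, then

$$\tfrac12\Sigma\preceq\frac1N\sum_i W_iW_i^T\preceq\tfrac32\Sigma\quad\text{with probability at least }\tfrac{15}{16}.$$

Apply this to $W_i=(X_i-X_i')/\sqrt2$, with $X_i,X_i'$ drawn from $\mathcal B$. Let $\kappa'$ be the least eigenvalue of the empirical matrix, and let $\hat\kappa$ be the median of $k$ independent copies of $\kappa'$. Here $k$ is the least odd integer with $2^k\ge\max(1/\epsilon,256L^2)$, where $L=d^2\sqrt{2dN}$. This uses $O(d\log(d/\epsilon))$ samples and fails with probability at most $2^k16^{-k/2}\le\epsilon$.

**Lemma 4.** $\mathbb E\max\big(1,\sqrt{\kappa/\hat\kappa}\big)<3$.

**Proof:** Suppose $\kappa'\le s^2\kappa$. Then the square matrix with columns $W_1,\dots,W_d$ has a singular value at most $s\sqrt{N\kappa}$. So one of its columns is within $s\sqrt{dN\kappa}$ of the hyperplane spanned by the others. By Lemma 3, each one-dimensional marginal of $W_i$ has density at most $d/\sqrt{2\kappa}$. A union bound over the columns gives $\mathbb P[\kappa'\le s^2\kappa]\le Ls$. Consequently, for $s^2<1/2$,

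$$\mathbb P[\hat\kappa\le s^2\kappa]\le2^k\min(1/16,Ls)^{k/2}\le2^{8-k}L^2s^2\le s^2.$$

The expectation is therefore at most $\sqrt2+\int_{\sqrt2}^\infty u^{-2}\,du<3$. $\square$

### 2.4 Extensions

Since $r\le\langle z,n\rangle\le R$ on $\partial K$, (F2) gives

$$d/R\le S/V\le d/r. \tag{5}$$

So Lemma 2 implies $p/m\ge1-d\sqrt{\pi t}/(2r)$. This is the heat flow estimate of [3] that appears as Lemma 2 of [13], with the same constant.

Inequality (2) says more, because the dimension does not appear in it. Any time with $m$ of order $\epsilon$ gives error $O(\epsilon)$ in $O(1/\epsilon)$ trials. We can reach such a time by increasing $t$ slowly, without estimating $\kappa$.

**Corollary 1.** *For $j=0,1,\dots$, run one trial with $\sqrt{t_j}=(1+\epsilon)^j\epsilon r/d$, and return the first output. Its law is within $3\pi\epsilon$ of $\sigma$, and the expected number of trials is $O(\epsilon^{-1}\log(2R/r))$.*

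**Proof:** Let $m_j,p_j$ be the values of $m,p$ at time $t_j$, and let $J$ be the index of the first success. By (5), $\epsilon r/(\pi R)\le m_0\le\epsilon$. By Lemma 2, $p_j\ge m_j/2$ whenever $m_j\le1/\pi$. For $\epsilon\le u\le1/\pi$, summing a geometric series gives

$$\mathbb P[m_J>u]\le\exp\Big(-\frac12\sum_{j:\,m_j\le u}m_j\Big)\le e^{-(u-\epsilon)/(2\epsilon)}.$$

Applying (2) conditionally on $J$, the error is at most

$$\mathbb E\min(1,\pi m_J)=\pi\int_0^{1/\pi}\mathbb P[m_J>u]\,du\le3\pi\epsilon .$$

After $O(\epsilon^{-1}\log(2R/r))$ trials we have $m_j\ge\epsilon/\pi$. From then on $p_j\ge\epsilon/(2\pi)$, by Lemma 2 and the monotonicity of $p$. At most $2\pi/\epsilon$ further trials are needed on average. $\square$

With the sampler of [9, 10], each boundary point thus costs $O^*(d^3/\epsilon)$ queries, after one rounding step of cost $O^*(d^4)$.

## 3 Sampling Hypersurfaces of Bounded Condition Number

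### 3.1 Preliminaries

Now let $A\subseteq B_R$ have smooth boundary $\mathcal M$, with no convexity assumption.

**Definition 2.** $\mathcal M$ is *$\tau$-conditioned* if normal segments of length less than $\tau$ that start at distinct points of $\mathcal M$ are disjoint.

For such $\mathcal M$ and $z\in\mathcal M$, let $B^\pm(z)$ be the open ball of radius $\tau$ centred at $z\pm\tau n(z)$. Both balls miss $\mathcal M$. Indeed, for $s<\tau$, a point of $\mathcal M$ nearest to $z\pm sn(z)$ is joined to it by a normal segment of length at most $s$, and so must be $z$. Letting $s\uparrow\tau$ proves the claim. Thus $B^-(z)$ lies in the interior of $A$, and $B^+(z)$ lies outside $A$.

### 3.2 Algorithm Msample

**Algorithm 2** (Msample [13]).

1. Let $\sqrt t=\dfrac{\tau\sqrt\epsilon}{4(d+2\ln\frac1\epsilon)}$.
2. Run independent trials with time $t$, and return the first output.

**Theorem 2.** *Let $\mathcal M$ be $\tau$-conditioned.*

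1. *The law $\mu/p$ of the output of* Msample *satisfies $(1-\epsilon/4)\,\sigma\le\mu/p\le(1-\epsilon/4)^{-1}\sigma$.*
2. *The expected number of trials is at most $10R\,(1+\frac2d\ln\frac1\epsilon)/(\tau\sqrt\epsilon)$.*

### 3.3 Correctness

**Lemma 5.** *For every $t>0$, we have $\mu\ge\big(1-(d^2+3)t/\tau^2\big)\,m\sigma$.*

**Proof:** Fix $\Delta$ and $v$, and let

$$\Delta_v=\{z\in\Delta:\|v\|^2<2\tau\langle n(z),v\rangle\}.$$

For $z\in\Delta_v$ we have $z\pm sv\in B^\pm(z)$ for all $0<s\le1$. So if $x=z-sv$ with $0<s<1$, the segment $[x,x+v]$ starts in $A$, ends outside $A$, and meets $\mathcal M$ only at $z$. A trial with $X=x$ and $Z=v$ must then output $z$. In particular $x$ determines $(z,s)$, so equality holds in (F1) for $\Delta_v$. By Fubini's theorem and rotation invariance,

$$\mu(\Delta)\ge\frac1V\,\mathbb E\int_{\Delta_Z}\langle n,Z\rangle=m\,\sigma(\Delta)\;\mathbb Q\big[\|Z\|^2<2\tau Z_1\big],$$

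where $\mathbb Q$ is the probability measure with density $(Z_1)_+\sqrt{\pi/t}$ with respect to the law of $Z$.

Under $\mathbb Q$ we have $\mathbb Q[Z_1>u]=e^{-u^2/(4t)}$ for $u\ge0$. The sum $T=Z_2^2+\dots+Z_d^2$ keeps its law and remains independent of $Z_1$, and $\mathbb ET^2=4t^2(d^2-1)$.

If $T/\tau<Z_1<\tau$, then $\|Z\|^2=Z_1^2+T<2\tau Z_1$. Using $e^{-y}\le1/y$ and $1-e^{-y}\le y$, we conclude that

$$\mathbb Q\big[\|Z\|^2\ge2\tau Z_1\big]\le\mathbb Q[Z_1\ge\tau]+\mathbb Q[Z_1\le T/\tau]\le\frac{4t}{\tau^2}+\frac{\mathbb ET^2}{4t\tau^2}=\frac{(d^2+3)t}{\tau^2}.\qquad\square$$

**Proof of part (1) of Theorem 2:** Msample has $t\le\tau^2\epsilon/(16d^2)$, so $(d^2+3)t/\tau^2\le\epsilon/4$. Lemmas 1 and 5 give

$$(1-\epsilon/4)\,m\sigma\le\mu\le m\sigma.$$

In particular $(1-\epsilon/4)m\le p\le m$. Dividing by $p$ proves the claim. $\square$

### 3.4 Complexity

**Proof of part (2) of Theorem 2:** By (F2), $d\cdot V\le RS$. Hence

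$$\frac1p\le\frac4{3m}\le\frac43\sqrt{\frac\pi t}\,\frac Rd=\frac{16\sqrt\pi}3\cdot\frac{R\,(1+\frac2d\ln\frac1\epsilon)}{\tau\sqrt\epsilon},$$

and $16\sqrt\pi/3<10$. $\square$
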